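# HONEST SUBGROUP IDENTIFICATION UNDER UNIMODAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subgroups found by penalized fusion come with no guarantee that they are real. We study median regression with latent subgroup intercepts and one observation per subject. The errors are independent and have unimodal densities with median zero; they may be skewed, lack moments, and all differ. Under this assumption alone, we construct a joint finite-sample confidence set for the number of subgroups, the memberships and the coefficients. We then establish its optimality when the covariate-adjusted response is independent of the covariates. If this response is bimodal, an explicit condition decides whether any valid test can detect subgroups, and our set detects them whenever it holds. Precision is governed by a functional $W$ that we call the valley mass. Given that there are two subgroups, with $W$ small and under regularity conditions, $W$ is the smallest misclassification rate that can be certified for the partition at the valley. For more subgroups this holds within a factor of two. For two equally likely subgroups with normal or $t$ errors and a fixed number of covariates, a valid confidence region can be asymptotically as small as the oracle's if and only if $\sqrt nW\to0$.

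*Key words and phrases:* Finite-sample inference, heteroscedasticity, median regression, oracle property, post-clustering inference, unimodality.

## 1. Introduction

A subgroup analysis usually ends with three claims: that subgroups exist, that particular subjects belong to them, and that they differ by a certain amount. Mixture models support such claims through a parametric error law; see Shen and He (2015). The concave fusion method of Ma and Huang (2017) dispenses with the likelihood, and Zhang, Wang and Zhu (2019) carried it over to median regression in order to accommodate heavy tails and heteroscedasticity. Their model is

$$y_i=\alpha_{k_i}+\mathbf x_i^T\boldsymbol\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where $\mathbf x_i\in\mathbb R^p$ and the errors are independent with median zero. The number $K$, the intercepts $\alpha_1<\cdots<\alpha_K$, the slope $\boldsymbol\beta$ and the labels $k_i\in\{1,\ldots,K\}$ are unknown. They show that, with probability tending to one, the oracle estimator, which uses the true labels, is a local minimizer of their criterion. Their data analysis then treats the estimated labels as known, to obtain a confidence interval for the subgroup effect and a logistic model for membership.

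Such an oracle property does not tell us whether a computed partition is right, and the median condition alone cannot. If $r_i=y_i-\mathbf x_i^T\boldsymbol\beta$ is independent of $\mathbf x_i$, then $r_i$ minus its median is itself an admissible error. The same data then follow (1.1) with $K=1$, however far apart the subgroups are. Some further restriction is needed, and we add a single qualitative one.

C0. Given the covariates and the labels, the errors are independent, and each has median zero and a unimodal density.

A density is unimodal if it is nondecreasing up to some point and nonincreasing after it. The mode need not be zero, every subject may have a different error law, and the labels may depend on the covariates in any way. Following Li (1989), we call a confidence set *honest* if its coverage is at least $1-\delta$ under every model satisfying C0. We ask which of the three claims can be made honestly, and how precisely.

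Inference after clustering has received much attention. Selective tests such as those of Gao, Bien and Witten (2024) assume normal errors and concern the estimated clusters, which need not be the latent subgroups; see the review by Bi et al. (2026). Error control for labels has been developed for parametric mixtures (Marandon et al. (2022)), through conformal sets built on a clustering algorithm (Hur, Nath and Allen (2026)), and for panel data (Dzemski and Okui (2024), Nishi and Okui (2026)). For fused quantile regression in long panels, Gu and Volgushev (2019, Remark 3.3) note that their oracle results are pointwise and leave uniformly valid inference open.

The closest ideas come from inference on the modes of a single density; see Hartigan and Hartigan (1985), Donoho (1988), Müller and Sawitzki (1991) and Dümbgen and Walther (2008). Baryshnikov and Ghrist (2011) studied decompositions of a density into unimodal parts. We know of no earlier finite-sample guarantee for latent labels or subgroup coefficients from one observation per subject under an assumption as weak as C0. This paper makes four advances.

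First, we construct an honest confidence set for the whole subgroup structure. It is valid for every sample size, dimension, design and separation.

Second, we determine when bimodality is evidence for subgroups. Two modes are not enough, because errors skewed in opposite directions can produce them with $K=1$. Suppose that $r_i$ is independent of $\mathbf x_i$ and has a fixed continuous bimodal density $g$, positive at its valley. Theorem 2 gives a necessary and sufficient condition for detection, and our set attains it when $p\log n=o(n)$. Two equally likely normal subgroups must be about $2.80$ standard deviations apart, whereas bimodality begins at $2$.

Third, we find the misclassification rate that can be certified when $K$ is given. For two subgroups with a valley at $v$, define the *valley mass*

$$W=\inf_{\lambda>0}\{\lambda g(v)+P(|r_i-v|>\lambda)\}.$$

For a fixed population with small $W$ that satisfies the regularity conditions of Section 3, our set certifies that the partition at $v$ misclassifies at most a fraction $W+o(1)$ of the subjects. If $r_i$ is independent of $\mathbf x_i$ and $g$ is bimodal, no honest set certifies a smaller fraction. For $K>2$ the corresponding bounds are $2W$ and $W/2$.

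Lastly, we show that an oracle property can be honest. Given $K$, and under the same regularity conditions, our confidence region is asymptotically no larger than the oracle's once a finite-sample version of $W$ is $o\{(np)^{-1/2}\}$. For two equally likely subgroups with normal or $t$ errors and fixed $p$, the condition $\sqrt nW\to0$ is necessary and sufficient. It is much weaker than the condition for recovering every label.

The number of subgroups can only be bounded from below. Our lower bounds for $K$ and for $\alpha_K-\alpha_1$ need no knowledge of $K$. Two-sided statements about labels and coefficients are made for each value of $K$ separately, and Remark 3 explains why this is unavoidable.

Section 2 constructs the confidence sets. Section 3 bounds their size and gives the lower bounds, and Section 4 works out normal and $t$ errors. All proofs are in the Supplementary Materials at the end of the paper.

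## 2. Proposed Method

### 2.1. Two inequalities for unimodal errors

A unimodal density that is low at some point stays low on one whole side of that point. Sparse regions of the data therefore limit how many subjects can have been carried across them by their errors.

A *fence* with $J\ge2$ cells consists of a slope $\tilde{\mathbf b}\in\mathbb R^p$, cuts $v_1<\cdots<v_{J-1}$, and numbers $0<w_j\le\lambda_j$ such that the windows $A_j=(v_j-w_j,v_j+w_j]$ are disjoint. Put $v_0=-\infty$ and $v_J=\infty$. The cells are $I_j=(v_{j-1},v_j]$. Let $A_j^-=(v_{j-1},v_j-\lambda_j]$ and $A_j^+=(v_j+\lambda_j,v_{j+1}]$, which may be empty, and define

$$\psi=\sum_{j=1}^{J-1}\big(\rho_j1_{A_j}+1_{A_j^-}+1_{A_j^+}\big),\qquad \rho_j=\frac{\lambda_j+w_j}{2w_j},\qquad \rho=\sum_{j=1}^{J-1}\rho_j .$$

Let $\kappa_2=1$, and $\kappa_J=2$ for $J>2$.

**Lemma 1.** *Let $Y$ have a unimodal density and median $m$.*

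(a) *For every fence, $P(Y\text{ and }m\text{ lie in different cells})\le\kappa_JE\psi(Y)$.*

(b) *If $m=0$ and $0\le v<v'\le R$, then*

$$P(v<Y\le R)\le\frac{R-v}{v'-v}P(v<Y\le v')+P(Y\le-R).$$

Both inequalities are linear in the law of $Y$, so they can be summed over subjects with different error laws. The right side of (a) does not involve $m$, so it can be estimated without the labels.

For a density $g$, write $G(A)=\int_Ag$. Its *valley mass* at given cuts is

$$W=\sum_{j=1}^{J-1}W_j,\qquad W_j=\inf_{\lambda_j>0}\big\{\lambda_jg(v_j)+G(A_j^-)+G(A_j^+)\big\}. \tag{2.1}$$

If $g$ is continuous at the cuts, suitable $\lambda_j$ and small $w_j$ bring $\int\psi g$ arbitrarily close to $W$.

### 2.2. Confidence sets

A *structure* consists of a number $K'\ge1$, intercepts $a_1<\cdots<a_{K'}$, a slope $\mathbf b$ and labels $\mathbf z\in\{1,\ldots,K'\}^n$. Empty subgroups are allowed. Its fitted medians are $m_i=a_{z_i}+\mathbf x_i^T\mathbf b$ and its residuals are $e_i=y_i-m_i$. Let $s_i=1$ if $e_i>0$ and $s_i=-1$ otherwise, and let $N_e(A)$ count the residuals in $A$. A fence *displaces* subject $i$ if $y_i-\mathbf x_i^T\tilde{\mathbf b}$ and $m_i-\mathbf x_i^T\tilde{\mathbf b}$ lie in different cells.

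Fix $\delta\in(0,1)$ and put

$$L=3\{(p+2)\log(16n+1)+\log(6n/\delta)\}.$$

Let $\mathcal S$ be the set of structures that pass the following three checks.

T1. Every fence displaces at most $B$ subjects, where

$$B=\big(\sqrt{\kappa_JV}+4\sqrt{\rho L}\big)^2,\qquad V=\sum_{i=1}^n\psi(y_i-\mathbf x_i^T\tilde{\mathbf b}). \tag{2.2}$$

T2. For all $\mathbf u\in\mathbb R^p$ and all intervals $I$ and $I'$,

$$\Big|\sum_{i=1}^ns_i\,1\{a_{z_i}+\mathbf x_i^T\mathbf u\in I,\ \mathbf x_i^T\mathbf u\in I'\}\Big|\le\sqrt{2nL}.$$

T3. For all $0\le v<v'\le R$,

$$N_e(v,R]\le\frac{R-v}{v'-v}\big\{N_e(v,v']+6\sqrt{nL}\big\}+N_e(-\infty,-R],$$

and the same holds with every $e_i$ replaced by $-e_i$.

To sharpen inference on the coefficients, we add the exact sign test of Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009). Let $\mathbf D_{\mathbf z}$ be the design matrix whose columns are the $K'$ subgroup indicators and the $p$ covariates, and let $\mathbf P_{\mathbf z}$ project onto its column space. Let $q(\mathbf z)$ be the $(1-\delta+\delta/n)$-quantile of $\|\mathbf P_{\mathbf z}\boldsymbol\sigma\|$, where $\boldsymbol\sigma$ is a vector of independent fair signs. Define $\mathcal C$ as the set of structures in $\mathcal S$ with $\|\mathbf P_{\mathbf z}\mathbf s\|\le q(\mathbf z)$.

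We write $\mathcal S_K$ and $\mathcal C_K$ for the members with $K'=K$. Let $\widehat K$ and $\widehat\Delta$ be the infima of $K'$ and of $a_{K'}-a_1$ over $\mathcal S$.

**Theorem 1.** *Assume* C0 *and $n\ge2$. The true structure belongs to $\mathcal S$ with probability at least $1-\delta/n$, and to $\mathcal C$ with probability at least $1-\delta$. In particular,*

$$P(\widehat K\le K,\ \widehat\Delta\le\alpha_K-\alpha_1)\ge1-\delta/n.$$

### 2.3. Basic computing algorithm

A single fence already gives a certificate. Since T1 covers all fences at once, the fence may be chosen after looking at the data.

**Choice of the fence.** Take $\tilde{\mathbf b}$ from any pilot fit, such as the fused median estimator, and place the cuts between its $J$ clusters. Choose $w_j$ and $\lambda_j$ to make $B$ small; this needs only counts of sorted residuals. Let $\widehat z_i$ be the cell containing $y_i-\mathbf x_i^T\tilde{\mathbf b}$.

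**Check on the covariates.** A *slab* is a set $\{\mathbf x:\mathbf x^T\mathbf u\in I\}$, where $I$ is an interval. Let $N^*$ be the largest number of subjects in a slab that, for some $j$, holds at most $B$ subjects with $\widehat z_i=j$. This step guards against clusters created by a wrong slope. It involves polynomially many slabs for fixed $p$; we have no algorithm that is polynomial in $p$.

**Certificate.** By Theorem 1 and Lemma 3 below, both of the following hold with probability at least $1-\delta/n$. If $J^2N^*<n$, then $K\ge J$. If $K=J$, then at most $B+J^2N^*$ of the labels $\widehat z_i$ are wrong.

**Remark 1.** The constant $L$ pays for the search over fences and is conservative in small samples. For one fence chosen from independent data, the proof of Theorem 1 involves at most $4J$ counts. The certificate then holds with probability at least $1-\delta$ with $L=3\log(7J/\delta)$.

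## 3. Asymptotic Properties

In this section the subjects are independent draws from a population that may change with $n$. Condition C0 holds, possibly after conditioning on latent variables that determine each subject's error law. We keep $K$ and $\delta$ fixed and allow $p\ge1$ to grow. Let $g$ be the density of $r_i=y_i-\mathbf x_i^T\boldsymbol\beta$.

We call $g$ *$J$-modal with valleys* $v_1,\ldots,v_{J-1}$ if it is continuous and, on each cell $I_j$, is nondecreasing up to an interior point $\xi_j$ and nonincreasing after it. Some of our results use the following conditions, in which all constants are positive.

C1. $|x_{ij}|\le M_1$, and the eigenvalues of $E\{(1,\mathbf x_i^T)^T(1,\mathbf x_i^T)\}$ lie in $[c_1,1/c_1]$.

C2. The density of $\varepsilon_i$ given $(\mathbf x_i,k_i)$ is at least $c_2$ on $[-c_0,c_0]$.

C3. $P(k_i=j\mid\mathbf x_i)\ge c_3$ for $j=1,\ldots,K$.

C4. $K\ge2$, and a nonrandom *reference fence* with slope $\boldsymbol\beta$ and $K$ cells satisfies $[\alpha_j-c_0,\alpha_j+c_0]\subset I_j$ for all $j$.

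Conditions C1 and C2 are of the usual kind for median regression. Condition C3 asks that every subgroup occur at every covariate value, but imposes no model on the membership probabilities. The reference fence is a device of the analysis and is not known to the procedure. For this fence, let $z_i^*$ be the cell containing $r_i$, and put

$$\overline W=E\psi(r_i),\qquad \omega_n=\overline W+\rho L/n .$$

Thus $\omega_n$ is a finite-sample version of the valley mass. None of C1–C4 is needed for coverage.

We begin with the number of subgroups, at a fixed separation.

**Theorem 2.** *Let $g$ be fixed and continuous, and let $p\log n=o(n)$.*

(a) *Suppose that some fixed cuts with $J$ cells satisfy $\kappa_JW<\liminf_nE\{\min_jP(r_i\in I_j\mid\mathbf x_i)\}$. Then $P(\widehat K\ge J)\to1$. If $J=K$, then $P(\widehat K=K)\to1$.*

(b) *Suppose that $r_i$ is independent of $\mathbf x_i$, and that $g$ is $2$-modal with valley $v$, $g(v)>0$ and median $\mu\le v$. If*

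$$\int_v^{\mu+R}\{g(y)-g(v)\}\,dy>\int_{-\infty}^{\mu-R}g(y)\,dy\quad\text{for some }R>v-\mu, \tag{3.1}$$

*then $P(\widehat K\ge2)\to1$. If* (3.1) *fails, every test of $K=1$ that has level $\delta$ under* C0 *rejects with probability at most $\delta$, for every $n$. The mirror image of this statement holds when $\mu>v$.*

In words, the mass of the second bump above the valley level must exceed the mass in the opposite tail. For symmetric $g$, condition (3.1) reduces to $W<1/2$.

We next bound the size of the confidence sets. Let $d_H$ denote Hamming distance, and let $\mathbf k$ be the true label vector. An oracle who knows $\mathbf k$ would report the sign region $\mathcal O(0)$, where

$$\mathcal O(\tau)=\{(\mathbf a,\mathbf b):\|\mathbf P_{\mathbf k}\mathbf s\|\le q(\mathbf k)+\tau\}$$

and the signs are computed with the labels $\mathbf k$. We say that a region $\mathcal R$ for $(\boldsymbol\alpha,\boldsymbol\beta)$ has the *oracle property* if $P\{\mathcal R\subset\mathcal O(\tau_n)\}\to1$ for some $\tau_n\to0$.

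**Theorem 3.** *Assume* C0 *and* C2–C4. *There are positive constants $c$ and $C$, depending only on $K$, $\delta$ and the constants in the conditions used, such that the following hold.*

(a) *Let $\omega_n\le c$. With probability tending to one, $\widehat K=K$, every structure in $\mathcal S_K$ has $d_H(\mathbf z,\mathbf k)\le Cn\omega_n$, and*

$$\widehat\Delta\ge\alpha_K-\alpha_1-C\big(\sqrt{L/n}+\omega_n\big).$$

(b) *Assume also* C1, *and let $p\,\omega_n\le c$. Uniformly over $\mathcal C_K$,*

$$\|(\mathbf a,\mathbf b)-(\boldsymbol\alpha,\boldsymbol\beta)\|\le C\sqrt p\,\omega_n+O_p\big(\sqrt{p/n}\big),$$

*and, with probability tending to one,*

$$d_H(\mathbf z,\mathbf z^*)\le\Big(\sqrt{\kappa_Kn\overline W}+7\sqrt{\rho L}\Big)^2. \tag{3.2}$$

(c) *Assume also* C1, *and let $\sqrt{np}\,\omega_n\to0$. Then the set of coefficients $(\mathbf a,\mathbf b)$ occurring in $\mathcal C_K$ has the oracle property.*

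If $\rho$ grows at most like a power of $\log n$, the term $\rho L/n$ meets the requirement in (c) whenever $p=O(n^\gamma)$ with $\gamma<1/3$. This is the range of dimensions in Zhang, Wang and Zhu (2019).

The next theorem gives lower bounds. They hold at each population separately, even for procedures that are told $K$.

**Theorem 4.** *Suppose that $r_i$ is independent of $\mathbf x_i$ and that $g$ is $K$-modal, with $K\ge2$. Compute $W$ and $\mathbf z^*$ at its valleys, and assume $W<\min_jG(I_j)$. Consider procedures that are honest over the models with $K$ subgroups.*

(a) *Every honest set of label vectors contains $\mathbf z^*$ with probability at least $1-\delta$. For $0<\eta<1$, it contains some $\mathbf z$ with*

$$d_H(\mathbf z,\mathbf z^*)\ge(1-\eta)\,nW/\kappa_K$$

*with probability at least $1-\delta-\exp(-\eta^2nW/4)$.*

(b) *Every honest region for $(\boldsymbol\alpha,\boldsymbol\beta)$ has diameter at least $W/(4K\sup g)$ with probability at least $1-2\delta$.*

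(c) *Suppose also that $p$ is fixed,* C1–C3 *hold and $\sup g$ stays bounded. Unless $\sqrt nW\to0$, no honest region has the oracle property.*

Consider a fixed population that satisfies the hypotheses of Theorem 4 and conditions C1–C4, with the cuts at the valleys and $pW<c$. Since $\overline W$ can be taken arbitrarily close to $W$, the bound (3.2) becomes $n\{\kappa_KW+o(1)\}$. For $K=2$ this matches Theorem 4(a), including the constant. The lower bounds do not cover populations in which $r_i$ depends on $\mathbf x_i$, where windows that vary with the covariates may do better.

**Remark 2.** The set $\mathcal S_K$ also validates a two-step analysis. Take any region that has coverage $1-\delta+\delta/n$ when the labels are known, for example for a multinomial model of membership. As in Berger and Boos (1994), its union over the label vectors in $\mathcal S_K$ has coverage at least $1-\delta$. Under Theorem 3(a), an average of bounded scores varies by only $O(\omega_n)$ over these label vectors.

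**Remark 3.** Suppose that the labels and errors are independent of the covariates. Cutting a subgroup's unimodal density at its median gives two unimodal parts with different medians, and hence a model with $K+1$ subgroups and the same data distribution. As in Donoho (1988), there is therefore no useful upper confidence bound for $K$. For the same reason, honest sets for the labels and intercepts cannot shrink unless $K$ is specified.

## 4. Examples

Let $K=2$ and $\alpha_2=-\alpha_1=\Delta/2$, with equally likely subgroups. Suppose that the covariates, labels and errors are mutually independent, that $p$ is fixed, and that C1 holds. Let the error density $f$ be standard normal or $t_\nu$, with $\nu>0$. Honesty is still required over all error laws in C0.

**Corollary 1.**

(a) *For normal errors and fixed $\Delta$, there is a threshold $\Delta_0\approx2.80$ such that $P(\widehat K=2)\to1$ if $\Delta>\Delta_0$. If $\Delta\le\Delta_0$, no valid test of $K=1$ has power above its level.*

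(b) *Let $\Delta\to\infty$. Then $W\asymp\Delta f(\Delta/2)$. An honest region with the oracle property exists if and only if $\sqrt nW\to0$, in which case $\mathcal C_2$ provides one. For normal errors this condition is*

$$\Delta^2-4\log n-4\log\log n\to\infty,$$

*and for $t_\nu$ errors it is $\Delta/n^{1/(2\nu)}\to\infty$.*

Recovering every label, even with known parameters, requires $nP(\varepsilon_i>\Delta/2)\to0$. This means $\Delta^2\ge\{8-o(1)\}\log n$ for normal errors and $\Delta/n^{1/\nu}\to\infty$ for $t_\nu$ errors. Honest oracle inference is thus possible while many subjects are still misclassified.

Table 1 evaluates (2.1) for normal errors. The first simulation in Zhang, Wang and Zhu (2019) uses a separation of four standard deviations. At that separation, with equally likely subgroups, the valley partition errs on 2.3% of the subjects, but no honest procedure can certify less than 23.9% in large samples.

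Table 1. Actual error rate of the valley partition and valley mass for two equally likely normal subgroups.

| $\Delta$ | 3 | 4 | 6 | 8 |
|---|---|---|---|---|
| Actual error rate | 0.067 | 0.023 | 0.0013 | 0.00003 |
| Valley mass $W$ | 0.455 | 0.239 | 0.0279 | 0.00110 |

## Supplementary Materials

### A.1. Proof of Lemma 1

Let $f$ be the density, and let $\bar f$ be its average over a bounded interval $A$. Then either (R) $f\le\bar f$ to the right of $A$, or (L) $f\le\bar f$ to the left of $A$. Indeed, if $f$ exceeded $\bar f$ at a point on each side, unimodality would make it exceed $\bar f$ throughout $A$. Case (R) holds if $A$ lies to the right of the mode, and case (L) holds if it lies to the left.

(a) If (R) holds for the window $A_j$, then

$$P(Y\in I_{j+1})\le P(Y\in A_j)+(\lambda_j-w_j)\bar f+P(Y\in A_j^+)=\rho_jP(Y\in A_j)+P(Y\in A_j^+).$$

If (L) holds, then likewise $P(Y\in I_j)\le\rho_jP(Y\in A_j)+P(Y\in A_j^-)$. At most one window has the mode in its interior. Hence there is an $l\in\{1,\ldots,J\}$ such that (L) holds for all $j<l$ and (R) holds for all $j\ge l$. Summing over $j$ gives $P(Y\notin I_l)\le E\psi(Y)$.

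This proves (a) if $m\in I_l$. Otherwise $I_l$ lies on one side of $m$, so $E\psi(Y)\ge1/2$. The probability in (a) is at most $1/2$ for $J=2$ and at most $1$ in general, which finishes the proof.

(b) Take $A=(v,v']$. Under (R), $P(v<Y\le R)\le(R-v)\bar f$, as required. If (R) fails, then (L) holds and the mode exceeds $v$, so $f$ is nondecreasing and at most $\bar f$ on $(-\infty,v)$. In particular, $P(-v<Y\le0)\le P(0<Y\le v)$. Since the median is zero,

$$P(Y>v)\le P(Y\le-v)\le(R-v)\bar f+P(Y\le-R).\qquad\square$$

### A.2. Proof of Theorem 1

The following is a form of the Vapnik–Chervonenkis inequality for relative deviations; compare Anthony and Shawe-Taylor (1993). We include a proof because our observations are not identically distributed.

**Lemma 2.** *Let $Z_1,\ldots,Z_n$ be independent, and put $N(A)=\sum_i1_A(Z_i)$. If a class $\mathcal A$ picks out at most $S$ subsets from any $2n$ points, then*

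$$P\Big\{\sup_{A\in\mathcal A}\big|\sqrt{N(A)}-\sqrt{EN(A)}\big|>\sqrt L\Big\}\le\sqrt3\,Se^{-L/3}.$$

*Outside this event, $|N(A)-EN(A)|\le2\sqrt{nL}$ for all $A\in\mathcal A$.*

*Proof.* Let $N'$ be the count for an independent copy $Z_1',\ldots,Z_n'$. Put $T_A=\{N'(A)-N(A)\}/\sqrt{N'(A)+N(A)}$, with $0/0=0$. The function $u\mapsto(\sqrt u-\sqrt N)^2$ is convex, and $(\sqrt{N'(A)}-\sqrt{N(A)})^2\le T_A^2$. Jensen's inequality therefore gives

$$E\sup_A\exp\big\{(\sqrt{EN(A)}-\sqrt{N(A)})^2/3\big\}\le E\sup_A\exp(T_A^2/3).$$

Exchange each pair $(Z_i,Z_i')$ independently with probability $1/2$, and condition on the original $2n$ points. At most $S$ variables $T_A$ remain. Each is a sum of fair signs whose squared coefficients add to at most one, so $Ee^{tT_A}\le e^{t^2/2}$. With $\zeta$ an independent standard normal variable,

$$Ee^{T_A^2/3}=Ee^{\sqrt{2/3}\,\zeta T_A}\le Ee^{\zeta^2/3}=\sqrt3 .$$

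Sum over the $S$ variables and apply Markov's inequality. The last claim follows from $\sqrt{N(A)}+\sqrt{EN(A)}\le2\sqrt n$. $\square$

We also use the fact that $h$ affine functions on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns in $\{-,0,+\}^h$. This follows by induction, because the maximal number satisfies $S(h,d)\le S(h-1,d)+2S(h-1,d-1)$. On a finite set of points, any interval can be replaced by a bounded half-open one.

Condition on the covariates and labels, and let $m_i$ be the true medians. Apply Lemma 2 to $Z_i=(\mathbf x_i,y_i,m_i)$ and the sets

$$\{y-\mathbf x^T\tilde{\mathbf b}\in I\},\qquad\{m-\mathbf x^T\tilde{\mathbf b}\in I,\ y-\mathbf x^T\tilde{\mathbf b}\notin I\},\qquad\{y-m\in I\},$$

where $I$ is an interval. On $2n$ points, each type is determined by the signs of at most $8n$ affine functions of $\tilde{\mathbf b}$ and the endpoints of $I$. Thus $S\le3(16n+1)^{p+2}$, and the exceptional event has probability at most $0.87\,\delta/n$.

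Outside this event, consider any fence, and let $M$ be the number of subjects it displaces. Expectations are taken with the fence held fixed. The count $M$ is a sum of $J$ counts of the second type. The statistic $V$ is a weighted sum of counts of the first type, with total weight $\sum_j(\rho_j+2)\le3\rho$. By the triangle inequality in Euclidean space,

$$\sqrt M\le\sqrt{EM}+\sqrt{JL},\qquad\big|\sqrt V-\sqrt{EV}\big|\le\sqrt{3\rho L}. \tag{A.1}$$

Lemma 1(a), applied to each $y_i-\mathbf x_i^T\tilde{\mathbf b}$, gives $EM\le\kappa_JEV$. Since $J\le2\rho$ and $\sqrt6+\sqrt2<4$, we obtain $M\le B$, which is T1.

Check T3 follows by summing Lemma 1(b) over the $\varepsilon_i$, or over the $-\varepsilon_i$, because each of its three counts is within $2\sqrt{nL}$ of its mean.

The true signs are independent and fair. Check T2 involves at most $(8n+1)^{p+4}$ nonrandom sets of subjects. By Hoeffding's inequality it fails with probability at most $2(8n+1)^{p+4}e^{-L}\le0.01\,\delta/n$. Finally, $P\{\|\mathbf P_{\mathbf k}\mathbf s\|>q(\mathbf k)\}\le\delta-\delta/n$ by the definition of $q$. $\square$

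### A.3. Slabs and layers

**Lemma 3.** *Consider a fence with $J$ cells and a structure with $K'\le J$. Let $\widehat z_i$ be the cell containing $y_i-\mathbf x_i^T\tilde{\mathbf b}$. The covariate space can be partitioned into at most $J^2$ slabs, each of which is good or bad in the following sense. In a good slab, subject $i$ is displaced exactly when $z_i\ne\widehat z_i$. A bad slab $H$ has an index $j_H$ such that every subject in $H$ with $\widehat z_i=j_H$ is displaced. If $K'<J$, all the slabs are bad.*

*Proof.* Put $\mathbf u=\mathbf b-\tilde{\mathbf b}$. The points $v_j-a_l$ divide the range of $\mathbf x^T\mathbf u$ into at most $J(J-1)+1$ intervals. On each of them, the cell of $a_l+\mathbf x^T\mathbf u$ depends only on $l$ and is nondecreasing in $l$. If this map is onto, then $K'=J$ and it is the identity, so the slab is good. Otherwise it omits some cell $j_H$, and the slab is bad. $\square$

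The lower bounds come from moving horizontal layers of $g$ across a valley. Such layers underlie the excess mass of Müller and Sawitzki (1991). Let $g$ be $J$-modal, fix $j$, and put $v=v_j$ and $h=g(v)$. For heights $t^-,t^+\ge0$ with $t^-+t^+\le h$, define

$$f^-=(g-t^-)_+1_{I_j}+\min(g,t^+)1_{I_{j+1}},\qquad f^+=\min(g,t^-)1_{I_j}+(g-t^+)_+1_{I_{j+1}}. \tag{A.2}$$

These functions add up to $g$ on $I_j\cup I_{j+1}$. Let $\Lambda^-(t)=\int_{I_j}\min(g,t)$ and $\Lambda^+(t)=\int_{I_{j+1}}\min(g,t)$.

**Lemma 4.** *The functions $f^-$ and $f^+$ are unimodal. For every $\mu\in I_j$,*

$$\begin{aligned}&\max_{0\le t\le h}\Big\{\int_{v_{j-1}}^\mu\min(g,t)-t(v-\mu)+\Lambda^+(h-t)\Big\}\\&\qquad\ge\inf_{\lambda>0}\big\{\lambda h+G(v_{j-1},2\mu-v-\lambda]+G(v+\lambda,v_{j+1}]\big\}.\end{aligned} \tag{A.3}$$

*Moreover, the maximum of $\Lambda^-(t^-)+\Lambda^+(t^+)$ over the admissible heights is $W_j$.*

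*Proof.* On $I_j$, the function $f^-$ rises up to $\xi_j$ and then falls to $h-t^-\ge t^+$. It equals $t^+$ on $(v,\xi_{j+1}]$, where $g\ge h$, and is nonincreasing afterwards. So $f^-$ is unimodal, and the argument for $f^+$ is symmetric.

Define

$$T^-(l)=G(v_{j-1},\mu-l]\ \text{ for }l\ge(\mu-\xi_j)_+,\qquad T^+(l')=G(v+l',v_{j+1}]\ \text{ for }l'\ge\xi_{j+1}-v.$$

On these half-lines both functions are continuous, nonincreasing and convex. For $0<t\le h$, the set $\{g\ge t\}\cap I_j$ is a bounded interval that ends at $v$ and begins at some $y_t\le\xi_j$. Hence

$$\int_{v_{j-1}}^\mu\min(g,t)=\inf_l\{lt+T^-(l)\},$$

with equality at $l=(\mu-y_t)_+$. For $t=0$ the identity follows by letting $l\to\infty$. Similarly, $\Lambda^+(t)=\inf_{l'}\{l't+T^+(l')\}$. The left side of (A.3) is therefore

$$\max_{0\le t\le h}\ \inf_{l,l'}\big\{(l-v+\mu)t+l'(h-t)+T^-(l)+T^+(l')\big\}.$$

The expression in braces is continuous, affine in $t$ on a compact interval, and convex in $(l,l')$ on a convex set. By the minimax theorem (Sion (1958)), the maximum and infimum can be exchanged. This gives $\inf_{l,l'}\{\lambda h+T^-(l)+T^+(l')\}$, where $\lambda=\max(l-v+\mu,l')>0$. Monotonicity of $T^\pm$ now yields (A.3).

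Taking $\mu=v$ shows that the maximum of $\Lambda^-+\Lambda^+$ is at least $W_j$. The reverse inequality follows from $\Lambda^\pm(t)\le\lambda_jt+G(A_j^\pm)$ for every $\lambda_j>0$. $\square$

### A.4. Proof of Theorem 2

Fix a list, of bounded length, of nonrandom sets $F$ of values of $(k_i,\varepsilon_i)$. It includes the whole space and the sets named in the proofs below. Apply Lemma 2 to the variables $(\mathbf x_i,k_i,\varepsilon_i)$. With probability $1-O(1/n)$,

$$\big|\sqrt{N(H\cap F)}-\sqrt{nP(H\cap F)}\big|\le\sqrt L\quad\text{for all slabs }H\text{ and all }F\text{ in the list}. \tag{A.4}$$

For a nonrandom fence with slope $\boldsymbol\beta$, we include the sets $\{r\in I_j\}$, $\{r\in A_j\}$ and $\{r\in A_j^\pm\}$. As in (A.1), the bound (2.2) for this fence then satisfies

$$B\le\Big(\sqrt{\kappa_Jn\overline W}+7\sqrt{\rho L}\Big)^2\le51\,n\omega_n . \tag{A.5}$$

By Lemma 3 and (A.4), the fence displaces at least

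$$\sum_HN(H\cap\{r\in I_{j_H}\})\ge nE\{\min_jP(r_i\in I_j\mid\mathbf x_i)\}-2J^2\sqrt{nL} \tag{A.6}$$

subjects under any structure with $K'<J$.

(a) Choose fixed $w_j$ and $\lambda_j$ so that $\kappa_J\overline W$ is below the limit inferior in the statement. Since $L=o(n)$, the right side of (A.6) eventually exceeds $B$, and all structures with $K'<J$ fail T1. The claim for $J=K$ follows with Theorem 1.

(b) By a shift, take $\mu=0$. The mirror case is proved in the same way, using the second half of T3.

Suppose that (3.1) holds for some $R$. By continuity, there is a $v'\in(v,R)$ with

$$G(v,R]>\frac{R-v}{v'-v}G(v,v']+G(-\infty,-R]. \tag{A.7}$$

Fix $\eta>0$. Because $\{g>0\}$ is an interval, the median is unique, and $2G(-\infty,\eta]-1>0$. Consider any structure $(a,\mathbf b)$ in $\mathcal S_1$, and let $H$ be the slab $\{a+\mathbf x^T(\mathbf b-\boldsymbol\beta)>\eta\}$. In $H$, we have $s_i=-1$ whenever $r_i\le\eta$. By T2, (A.4) and independence,

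$$\sqrt{2nL}\ge2N(H\cap\{r\le\eta\})-N(H)\ge nP(H)\{2G(-\infty,\eta]-1\}-6\sqrt{nL}.$$

Thus $N(H)=O(\sqrt{nL})=o(n)$, uniformly over $\mathcal S_1$. The same holds for the slab $\{a+\mathbf x^T(\mathbf b-\boldsymbol\beta)<-\eta\}$. Hence $|e_i-r_i|\le\eta$ for all but $o(n)$ subjects.

For each of the three intervals $A$ in (A.7), it follows that $|N_e(A)/n-G(A)|\le4\eta\sup g+o_p(1)$, uniformly over $\mathcal S_1$. For small $\eta$, this contradicts T3. So $\mathcal S_1$ is empty with probability tending to one.

Now suppose that (3.1) fails. Writing $\lambda=R-v$, this says that the right side of (A.3), with $j=1$ and $\mu=0$, is at least $G(I_2)$. Hence some heights $(t^-,t^+)=(t,h-t)$ satisfy

$$\int_{-\infty}^0f^+=\int_{-\infty}^0\min(g,t)\ge tv+G(I_2)-\Lambda^+(h-t)\ge\int_0^\infty f^+.$$

At the heights $(0,0)$, all the mass of $f^+$ lies to the right of zero. By continuity, some admissible heights give $f^+$ equal mass on the two sides of zero. The same is then true of $f^-=g-f^+$.

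Thus $g$ is a mixture of at most two unimodal densities with median zero. Generate the data by drawing one of these densities for each subject independently. Given the draws and the covariates, (1.1) and C0 hold with $K=1$. Any test of level $\delta$ therefore rejects with probability at most $\delta$. $\square$

### A.5. Proof of Theorem 3

We work on the event that (A.4) holds and the true structure is in $\mathcal S$. Throughout, $B$ refers to the reference fence. Note that $L\le n\omega_n$.

(a) By C2–C4, $P(r_i\in I_j\mid\mathbf x_i)\ge\pi_0:=2c_0c_2c_3$. For small $c$, (A.5) and (A.6) exclude $K'<K$, so $\widehat K=K$.

Two applications of (A.4) show that, for every slab $H$ and every $j$,

$$N(H)\le\pi_0^{-1}\big\{2N(H\cap\{r\in I_j\})+8L\big\}.$$

For a structure in $\mathcal S_K$, the bad slabs of Lemma 3 therefore contain at most $(2B+8K^2L)/\pi_0$ subjects. In the good slabs, $z_i\ne z_i^*$ for at most $B$ subjects. Also $d_H(\mathbf k,\mathbf z^*)\le B$, by T1 for the true structure. Together with (A.5), this gives $d_H(\mathbf z,\mathbf k)\le Cn\omega_n$.

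To bound $\widehat\Delta$, put

$$\eta=\big(8\sqrt{L/n}+102\,\omega_n\big)/(c_2c_3),$$

which is at most $c_0$ for small $c$. Take any structure in $\mathcal S$. Let $\mathbf u=\mathbf b-\boldsymbol\beta$, and let $t$ be a population median of $\mathbf x^T\mathbf u$. By T1 for this structure and for the true one, the sets

$$U=\{i:a_{z_i}+\mathbf x_i^T\mathbf u\in I_K,\ \mathbf x_i^T\mathbf u\le t\},\qquad U_0=\{i:k_i=K,\ \mathbf x_i^T\mathbf u\le t\}$$

differ in at most $2B$ subjects.

Suppose that $a_{K'}+t<\alpha_K-\eta$. Then $e_i>\varepsilon_i+\eta$ on $U_0$, so $s_i=1$ there whenever $\varepsilon_i>-\eta$. Given $(\mathbf x_i,k_i)$, this event has probability at least $1/2+c_2\eta$. The event defining $U_0$ has probability at least $c_3/2$. By (A.4) and (A.5),

$$\sum_{i\in U}s_i\ge nc_2c_3\eta-6\sqrt{nL}-2B\ge2\sqrt{nL},$$

which contradicts T2. Hence $a_{K'}+t\ge\alpha_K-\eta$. The symmetric argument on $\{\mathbf x^T\mathbf u\ge t\}$ gives $a_1+t\le\alpha_1+\eta$. Subtracting proves the bound on $\widehat\Delta$.

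(b) Let $\mathbf d_i$ be the rows of $\mathbf D_{\mathbf k}$. The rows of every $\mathbf D_{\mathbf z}$ have norm at most $C\sqrt p$. By C3, for all $\mathbf a\in\mathbb R^K$ and $\mathbf b\in\mathbb R^p$,

$$c_3\sum_jE(a_j+\mathbf x_i^T\mathbf b)^2\le E(a_{k_i}+\mathbf x_i^T\mathbf b)^2\le\sum_jE(a_j+\mathbf x_i^T\mathbf b)^2 .$$

By C1, the eigenvalues of $\boldsymbol\Sigma=E\mathbf d_i\mathbf d_i^T$ are thus bounded away from zero and infinity. The condition $p\,\omega_n\le c$ implies $p^2/n\to0$. Since $E\|n^{-1}\mathbf D_{\mathbf k}^T\mathbf D_{\mathbf k}-\boldsymbol\Sigma\|_F^2\le Cp^2/n$, we may assume the same of the eigenvalues of $n^{-1}\mathbf D_{\mathbf k}^T\mathbf D_{\mathbf k}$. In particular, $\|\mathbf D_{\mathbf z}\|\le C\sqrt n$ for all $\mathbf z$. Markov's inequality gives $q(\mathbf z)\le C\sqrt p$.

Take a structure in $\mathcal C_K$ with signs $\mathbf s$. Let $\mathbf s^o$ be the signs computed from the same coefficients and the true labels. The two sign vectors agree wherever $z_i=k_i$, so part (a) gives

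$$\|\mathbf D_{\mathbf k}^T\mathbf s^o-\mathbf D_{\mathbf z}^T\mathbf s\|\le Cn\omega_n\sqrt p . \tag{A.8}$$

Since $\|\mathbf D_{\mathbf z}^T\mathbf s\|\le\|\mathbf D_{\mathbf z}\|\,q(\mathbf z)$, we get $\|\mathbf D_{\mathbf k}^T\mathbf s^o\|\le C(\sqrt{np}+n\omega_n\sqrt p)$.

Define the convex function $\ell(\boldsymbol\theta)=\sum_i(|\varepsilon_i-\mathbf d_i^T\boldsymbol\theta|-|\varepsilon_i|)$. At $\boldsymbol\theta=(\mathbf a,\mathbf b)-(\boldsymbol\alpha,\boldsymbol\beta)$, the vector $-\mathbf D_{\mathbf k}^T\mathbf s^o$ is a subgradient. As $\ell(\mathbf 0)=0$,

$$\ell(\boldsymbol\theta)\le C\big(\sqrt{np}+n\omega_n\sqrt p\big)\|\boldsymbol\theta\|. \tag{A.9}$$

Let $t>0$ satisfy $t(1+pM_1^2)^{1/2}<c_0$. For $\|\boldsymbol\theta\|=t$, the median condition and C2 give $E\ell(\boldsymbol\theta)\ge nc_2\boldsymbol\theta^T\boldsymbol\Sigma\boldsymbol\theta\ge c'nt^2$, with $c'>0$.

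We use the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)). It states that $E\sup|\sum_i\sigma_i\phi_i(t_i)|\le2E\sup|\sum_i\sigma_it_i|$, over any bounded set of vectors $(t_i)$, when the $\phi_i$ are $1$-Lipschitz and vanish at zero. With symmetrization it gives

$$E\sup_{\|\boldsymbol\theta\|\le t}|\ell(\boldsymbol\theta)-E\ell(\boldsymbol\theta)|\le4t\big(nE\|\mathbf d_i\|^2\big)^{1/2}\le Ct\sqrt{np}.$$

Fix $\eta\in(0,1)$. By Markov's inequality and convexity, with probability at least $1-\eta$,

$$\ell(\boldsymbol\theta)\ge\big(c'nt-C\sqrt{np}/\eta\big)\|\boldsymbol\theta\|\quad\text{for all }\|\boldsymbol\theta\|\ge t .$$

For $t=C'(\sqrt p\,\omega_n+\eta^{-1}\sqrt{p/n})$ with $C'$ large, this is incompatible with (A.9). This $t$ is admissible for large $n$ when $c$ is small, and the choice of $c$ does not depend on $\eta$. Hence $\|\boldsymbol\theta\|<t$ throughout $\mathcal C_K$, which is the first claim.

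On the same event, $|m_i-\mathbf x_i^T\boldsymbol\beta-\alpha_{z_i}|<c_0$ for all $i$. By C4, the displaced subjects are then exactly those with $z_i\ne z_i^*$. Since $\eta$ is arbitrary, T1 and (A.5) give (3.2).

(c) The hypothesis implies $p\,\omega_n\to0$, so the bounds in (b) apply. Changing one label changes $\mathbf D_{\mathbf z}^T\mathbf D_{\mathbf z}$ by at most $C\sqrt p$ in operator norm. In the positive semidefinite order, we therefore have

$$(1-\epsilon)\mathbf D_{\mathbf k}^T\mathbf D_{\mathbf k}\preceq\mathbf D_{\mathbf z}^T\mathbf D_{\mathbf z}\preceq(1+\epsilon)\mathbf D_{\mathbf k}^T\mathbf D_{\mathbf k},\qquad\epsilon=C\sqrt p\,\omega_n\to0 .$$

Since $\|\mathbf P_{\mathbf z}\mathbf s\|=\|(\mathbf D_{\mathbf z}^T\mathbf D_{\mathbf z})^{-1/2}\mathbf D_{\mathbf z}^T\mathbf s\|$, (A.8) gives

$$\|\mathbf P_{\mathbf k}\mathbf s^o\|\le(1+C\epsilon)\,q(\mathbf z)+C\sqrt{np}\,\omega_n .$$

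The bound (A.8) also holds when both sign vectors are replaced by an arbitrary sign vector $\boldsymbol\sigma$. Exchanging the roles of $\mathbf z$ and $\mathbf k$ and taking quantiles gives $q(\mathbf z)\le(1+C\epsilon)q(\mathbf k)+C\sqrt{np}\,\omega_n$. Finally, $\epsilon q(\mathbf k)\le Cp\,\omega_n\le C\sqrt{np}\,\omega_n$. Thus $(\mathbf a,\mathbf b)\in\mathcal O(C\sqrt{np}\,\omega_n)$. $\square$

### A.6. Proof of Theorem 4

Start from the decomposition $g=\sum_jg1_{I_j}$. Choose any set of nonconsecutive cuts, and replace the two terms next to each of them by the functions (A.2), with any admissible heights. By Lemma 4, all $K$ terms are unimodal. Since $\Lambda^-+\Lambda^+\le W<\min_jG(I_j)$, the $j$th term has more than half of its mass in $I_j$, so its median lies in $I_j$.

Use the masses of the terms as subgroup probabilities, their medians as intercepts, and the normalized, centered terms as error densities. This defines a model with $K$ subgroups and slope $\boldsymbol\beta$ that satisfies C0 and gives the observed data their true distribution. An honest procedure must cover the truth in each such model.

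(a) If no cut is chosen, the labels of the model are $\mathbf z^*$, which proves the first claim. For the second, choose either the odd or the even cuts, so that their $W_j$ sum to at least $W/\kappa_K$, and use the maximizing heights of Lemma 4. The distance between the labels of this model and $\mathbf z^*$ is binomial with mean at least $nW/\kappa_K\ge nW/2$. Chernoff's bound completes the proof.

(b) Take $j$ with $W_j\ge W/K$. By Lemma 4, one of $\Lambda^-(h)$ and $\Lambda^+(h)$ is at least $W_j/2$. Suppose it is the latter; the other case is symmetric.

Passing from the heights $(0,0)$ to $(0,h)$ adds mass $\Lambda^+(h)$ to the $j$th term, all of it to the right of $I_j$. Its median therefore moves across an interval of $G$-mass $\Lambda^+(h)/2$. The $j$th intercepts of the two models differ by at least $W/(4K\sup g)$, and an honest region contains both parameter vectors with probability at least $1-2\delta$.

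(c) Pass to a subsequence on which $\sqrt nW$ is bounded away from zero. By the proof of (b), one of the two models has intercepts $\boldsymbol\alpha'$ with $|\alpha_j'-\alpha_j|\ge c'/\sqrt n$ for some $j$ and a constant $c'>0$. An honest region contains $(\boldsymbol\alpha',\boldsymbol\beta)$ with probability at least $1-\delta$.

Let $\mathbf s'$ be the signs at $(\boldsymbol\alpha',\boldsymbol\beta)$ with the true labels, and let $\boldsymbol\mu_n$ be the mean of $n^{-1/2}\mathbf D_{\mathbf k}^T\mathbf s'$. By C2 and C3, its $j$th coordinate has absolute value at least $2c_2c_3\sqrt n\min(|\alpha_j'-\alpha_j|,c_0)$, which is bounded away from zero. The summands of $\mathbf D_{\mathbf k}^T\mathbf s'$ are bounded and have covariance $\boldsymbol\Sigma-\boldsymbol\mu_n\boldsymbol\mu_n^T/n$.

Along a further subsequence, $\boldsymbol\Sigma$ converges to a positive definite matrix, and $\boldsymbol\mu_n$ either has a nonzero limit or diverges in norm. In the first case, the central limit theorem shows that $\|\mathbf P_{\mathbf k}\mathbf s'\|^2$ converges to a noncentral $\chi^2_{p+K}$ law with positive noncentrality. In the second case it tends to infinity in probability.

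The central limit theorem for fair signs shows that $q(\mathbf k)^2$ converges in probability to the $(1-\delta)$-quantile of the central $\chi^2_{p+K}$ law. Hence, for any $\tau_n\to0$, the probability that $(\boldsymbol\alpha',\boldsymbol\beta)\in\mathcal O(\tau_n)$ has a limit below $1-\delta$ along the subsequence. This rules out the oracle property. $\square$

### A.7. Proof of Corollary 1

Put $d=\Delta/2$, so that $g(y)=\{f(y-d)+f(y+d)\}/2$ and $g(0)=f(d)$. With $\bar F(u)=P(\varepsilon_i>u)$ and the cut at zero,

$$W=\inf_{\lambda>0}\{\lambda f(d)+\bar F(\lambda-d)+\bar F(\lambda+d)\}. \tag{A.10}$$

For $\lambda<d$, the expression in braces exceeds $1/2$.

(a) The derivative $g'(y)$ has the sign of $d\tanh(dy)-y$. For $d\le1$, $g$ is unimodal and the data follow a model with $K=1$. For $d>1$, $g$ is $2$-modal, and Theorems 1 and 2(b) apply with the criterion $W<1/2$.

For $\lambda=d+u$ with $u\ge0$, the expression in (A.10) is $(d+u)f(d)+\bar F(u)+\bar F(2d+u)$. This is continuous and strictly decreasing in $d\ge1$. So $\{d>1:W<1/2\}$ is an open half-line. Evaluating (A.10) at $d=1.39$ and $d=1.41$ gives $0.504$ and $0.496$, and at $d=1.40$ it gives $0.5000$ to four decimals.

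(b) We first check that $g$ is $2$-modal for $t_\nu$ errors and large $d$. It decreases for $y\ge d$. For $0\le y<d$, $g'(y)$ has the sign of

$$Q(y)=\log|f'(d-y)|-\log|f'(d+y)|,$$

which vanishes at zero and tends to $-\infty$ at $d$. With $u=d^2-y^2$, differentiation shows that $Q'(y)$ has the sign of

$$(\nu+2)u^2+\nu(\nu+5)u-\nu^2-4\nu d^2 .$$

This increases in $u$ and is positive at $u=d^2$ for large $d$. Thus $Q$ rises and then falls, and $g'$ changes sign once on $(0,\infty)$.

For both error laws, $\bar F(d)=O\{df(d)\}$. Taking $\lambda=2d$ in (A.10) gives $W=O\{df(d)\}$. Since $df(d)\le1/2$, (A.10) also gives $W\ge df(d)$. Necessity of $\sqrt nW\to0$ now follows from Theorem 4(c).

For sufficiency, use the reference fence with its cut at zero, $\lambda_1=2d$ and $w_1=w\le d/2$. It has

$$\overline W\le3df(d-w)+2\bar F(d),\qquad\rho=d/w+1/2 .$$

Take $w=1/d$ for normal errors with $d^2\le8\log n$, and $w=d/2$ in all other cases. Then $\omega_n=O(W+n^{-1}\log^2n)$, and Theorem 3(c) applies. The explicit conditions follow from $W\asymp\Delta e^{-\Delta^2/8}$ for normal errors and $W\asymp\Delta^{-\nu}$ for $t_\nu$ errors. $\square$

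## References

Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Applied Mathematics* **47**, 207–217.

Baryshnikov, Y. and Ghrist, R. (2011). Unimodal category and topological statistics. *Proceedings of the International Symposium on Nonlinear Theory and its Applications*.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* **89**, 1012–1016.

Bi, X., Hilligoss, S., Pinkerton, C., Tang, X., Xue, F. and Qu, A. (2026). Heterogeneity and subgrouping in modern statistics and AI. arXiv:2610.34660.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* **152**, 93–103.

Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *The Econometrics Journal* **12**, S19–S49.

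Donoho, D. L. (1988). One-sided inference about functionals of a density. *The Annals of Statistics* **16**, 1390–1420.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *The Annals of Statistics* **36**, 1758–1785.

Dzemski, A. and Okui, R. (2024). Confidence set for group membership. *Quantitative Economics* **15**, 245–277.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association* **119**, 332–342.

Gu, J. and Volgushev, S. (2019). Panel data quantile regression with grouped fixed effects. *Journal of Econometrics* **213**, 68–91. arXiv:1801.05041.

Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *The Annals of Statistics* **13**, 70–84.

Hur, Y., Nath, A. and Allen, G. (2026). Inference for clustering: Conformal sets for cluster labels. arXiv:2604.03488.

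Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *The Annals of Statistics* **17**, 1001–1008.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112**, 410–423.

Marandon, A., Rebafka, T., Roquain, E. and Sokolovska, N. (2022). False membership rate control in mixture models. arXiv:2203.02597.

Müller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *Journal of the American Statistical Association* **86**, 738–746.

Nishi, M. and Okui, R. (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.

Shen, J. and He, X. (2015). Inference for subgroup analysis with a structured logistic-normal mixture model. *Journal of the American Statistical Association* **110**, 303–312.

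Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* **8**, 171–176.

Zhang, Y., Wang, H. J. and Zhu, Z. (2019). Robust subgroup identification. *Statistica Sinica* **29**, 1873–1889.
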